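# On the Hardness of Learning Causal Domains: A Proof without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Michael (2007) showed that learning causal domains from initial and final states is at least as hard as learning boolean circuits. His reduction evaluates a circuit, detects that the output is ready, and feeds this event back to overwrite the computation. We give a simpler proof of the same theorem, with the same bounds on the order of the laws, the number of non-monotone laws, and the number of steps. Neither detection nor feedback is needed, because a layered monotone circuit erases itself when its inputs are switched on. The whole run of the domain can then be written down in one table. It also follows that the theorem and its cryptographic consequences hold for acyclic domains.

## Introduction

An agent with slow sensors sees where a causal process starts and where it comes to rest, but nothing in between. Michael (2007) asked whether such an agent can learn to predict its environment, in the sense of Probably Approximately Correct (PAC) learning (Valiant 1984). His main theorem reduces circuit learning to this task. Under cryptographic assumptions the task is therefore intractable, however the agent represents its hypotheses.

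Causal laws can easily evaluate a circuit. The difficulty is that the final state then shows the values of the internal wires. A circuit learner does not know these values, so it cannot produce such a state as a training example. The domain must erase everything except the output, and it may use only one non-monotone law.

The original construction starts erasing when the computation has finished. We start erasing at once. In a layered circuit of AND and OR gates, the computation advances one level per step. If all inputs are switched on in the first step, a wave of ones follows exactly one level behind. The wave never catches the computation, and it leaves nothing of it. The same laws thus compute and erase, on a schedule that does not depend on the input.

We recall the model, prove the theorem from the definitions, and derive its two corollaries. We end by comparing the two proofs and crediting the ideas that we use.

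## A Framework of Causal Laws

The notions in this section and the next are those of Michael (2007).

**Definition 1 (States and Domains)** *A **state** assigns 0 or 1 to each member of a finite set $\mathcal F$ of **fluents**. A **causal law of order** $k$ has the form "$S$ causes $L$", where the preconditions $S$ are a set of at most $k$ fluent literals and the effect $L$ is a fluent literal. The law is **monotone** if it mentions no negative literal. A **domain** is a finite set of laws.*

**Definition 2 (Runs and Consistency)** *In one **step**, all laws whose preconditions hold make their effects true simultaneously, and all other fluents keep their values. A state is **stable** if a step leaves it unchanged. A domain is **consistent with**, or **explains**, a transition $\langle \mathtt{st}_1,\mathtt{st}_2\rangle$ if its run from $\mathtt{st}_1$ reaches $\mathtt{st}_2$ and $\mathtt{st}_2$ is stable.*

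We also call a domain *acyclic* if its fluents can be ordered so that in every law the preconditions come strictly before the effect.

## Learning from State Transitions

A learner gets information about a hidden domain through oracles. It is tested on telling real transitions from false ones.

**Definition 3 (Oracles)** *Fix a domain $c$ and a distribution $\mathcal D$ over states.*

- *The **exact oracle** draws $\mathtt{st}_1$ from $\mathcal D$ and returns the transition from $\mathtt{st}_1$ that $c$ explains.*
- *A **noisy oracle** draws $\mathtt{st}_1$ from $\mathcal D$ and returns a transition from $\mathtt{st}_1$, which $c$ explains with probability $1/2$.*
- *A **restricted query oracle** receives a state $\mathtt{st}_0$ and returns a transition that $c$ explains. Its initial state agrees with $\mathtt{st}_0$ on a fixed subset containing an inverse polynomial fraction of $\mathcal F$.*

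**Definition 4 (Weak Learnability with Restricted Queries)** *A class $\mathcal C$ of domains is **weakly learnable from transitions with restricted queries by recognitive hypotheses** if some algorithm and polynomials $p,q$ in $|\mathcal F|$ and $size(c)$ satisfy the following, for all $c\in\mathcal C$ and all $\mathcal D$. Given the exact oracle and a restricted query oracle, the algorithm runs in polynomial time. With probability at least $1/p$ it returns a polynomially evaluatable hypothesis $h$ that decides, with accuracy at least $1/2+1/q$, whether $c$ explains a transition drawn from a noisy oracle.*

Definition 3 leaves open the false final states and the uncontrolled part of a queried state. The learner must succeed however these are chosen. The original proof relies on the same convention.

For circuits, *weak PAC learning with membership queries* is analogous. The learner gets examples $(x,f(x))$, with $x$ drawn from an arbitrary unknown distribution, and may ask for $f(x)$ at any $x$. In polynomial time, and with inverse polynomial probability, it must find a polynomially evaluatable predictor of $f$ whose accuracy exceeds $1/2$ by an inverse polynomial. Circuits consist of AND, OR and NOT gates, each with at least one input.

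## Negative Results without Feedback

The following is Theorem 1 of Michael (2007), with its last sentence added.

**Theorem 1 (Reduction of Circuit to Domain Learning)** *Let $\mathcal C_0$ be the class of polynomial size circuits with $n$ inputs, fan-in at most $k$, and depth at most $m$. There is a set $\mathcal F$ of polynomially many fluents for which the following holds. Let $\mathcal C_1$ consist of the domains over $\mathcal F$ that (i) have size polynomial in $|\mathcal F|$, (ii) have laws of order $k$, just one of them not monotone, and (iii) explain only transitions completed in $m+1$ steps. If $\mathcal C_1$ is weakly learnable from transitions with restricted queries by any class of recognitive hypotheses, then $\mathcal C_0$ is weakly PAC learnable with membership queries. It suffices that the acyclic domains in $\mathcal C_1$ be so learnable.*

**Proof:** Let $s$ be the polynomial bound on the number of wires, inputs included. We may assume $m\le s$, since no circuit is deeper. We may also assume $k\ge2$, since a circuit of fan-in 1 computes a literal, which $n+1$ queries identify. Let the target circuit compute $f$.

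• *The levels.* For $0\le j\le m$, let level $j$ list the functions computed by the wires of depth at most $j$, together with their negations. Thus level 0 is $x_1,\dots,x_n,\neg x_1,\dots,\neg x_n$, and level $m$ contains $f$ and $\neg f$. Repeat entries so that each level $j\ge1$ has length $2s$. By De Morgan's laws, every entry of such a level is an AND or an OR of between 1 and $k$ entries of level $j-1$. (An entry that already occurs in level $j-1$ is an AND of one entry.)

• *The domain.* Take one fluent for each position in each level, and one more fluent $Y$. Let $P$ and $Q$ be fluents of level $m$ for $f$ and $\neg f$, respectively. The domain $c$ has these laws:

1. "$\emptyset$ causes $G$", for each $G$ in level 0.
2. For each $G$ in a higher level, "$S$ causes $G$" if $G$ was expressed as the AND of $S$, and "$\{U\}$ causes $G$" for each $U\in S$ if it was expressed as the OR of $S$.
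3. "$\{P,\overline Q\}$ causes $Y$".

This domain is acyclic and satisfies (i) and (ii). All effects are positive, so laws never conflict and true fluents stay true.

• *The run.* Let $a_j$ be the vector of values that the functions of level $j$ take on an input $x$. Let $\mathtt{in}(x)$ be the state with $a_0$ in level 0 and every other fluent false. The ANDs and ORs that lead from level $j-1$ to level $j$ map

$$\mathbf 0\mapsto\mathbf 0,\qquad a_{j-1}\mapsto a_j,\qquad \mathbf 1\mapsto\mathbf 1,$$

where $\mathbf 0$ and $\mathbf 1$ are the constant vectors. Hence the run from $\mathtt{in}(x)$ is

$$
\begin{array}{c|ccccc}
\text{time} & \text{level }0 & \text{level }1 & \text{level }2 & \cdots & \text{level }m\\ \hline
0 & a_0 & \mathbf 0 & \mathbf 0 & \cdots & \mathbf 0\\
1 & \mathbf 1 & a_1 & \mathbf 0 & \cdots & \mathbf 0\\
2 & \mathbf 1 & \mathbf 1 & a_2 & \cdots & \mathbf 0\\
\vdots & \vdots & \vdots & \vdots & \ddots & \vdots\\
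m & \mathbf 1 & \mathbf 1 & \mathbf 1 & \cdots & a_m\\
m+1 & \mathbf 1 & \mathbf 1 & \mathbf 1 & \cdots & \mathbf 1
\end{array}
$$

Law 3 needs $P\ne Q$, so it can be triggered only at time $m$, and it is triggered then exactly if $f(x)=1$. The final state is therefore $\mathtt{out}(f(x))$, where $\mathtt{out}(b)$ has $Y=b$ and every other fluent true.

The ones below the diagonal come from law 1 and $\mathbf 1\mapsto\mathbf 1$ alone, so they appear from *every* initial state. A state whose levels are all $\mathbf 1$ is stable. This gives (iii), so $c\in\mathcal C_1$.

• *The learner.* The maps $\mathtt{in}$ and $\mathtt{out}$ do not depend on the target circuit. Run the domain learner, with $\mathcal D$ the distribution of $\mathtt{in}(x)$, and answer each oracle call with $\langle\mathtt{in}(x),\mathtt{out}(f(x))\rangle$. For the exact oracle, take $(x,f(x))$ to be a random example. For a restricted query, read $x$ from the first $n$ fluents of level 0 in the queried state, and get $f(x)$ by a membership query. These $n$ fluents are the fixed subset of Definition 3.

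For a random $x$ and an independent fair bit $b$, the transition $\langle\mathtt{in}(x),\mathtt{out}(b)\rangle$ is explained by $c$ exactly when $b=f(x)$. This is a noisy oracle, so with probability at least $1/p$ the returned hypothesis $h$ has accuracy at least $1/2+1/q$ on it. Define

$$g_b(x)=\begin{cases} b & \text{if } h \text{ accepts } \langle\mathtt{in}(x),\mathtt{out}(b)\rangle,\\ 1-b & \text{otherwise.}\end{cases}$$

Then $g_b(x)=f(x)$ exactly when $h$ is right about that transition. So the accuracies of $g_0$ and $g_1$ average to that of $h$. Return one of the two at random. With probability at least $1/(2p)$, its accuracy is at least $1/2+1/q$. Since $|\mathcal F|=2n+2sm+1$, the running time, $p$ and $q$ are all polynomially bounded in $n$. □

The two corollaries in Michael (2007) follow as they do there, and now cover acyclic domains. They are the only places where we use an outside result.

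**Corollary 2 (Laws with Two Preconditions)** *Consider the polynomial size domains whose laws have order 2, with just one law not monotone, and whose transitions take $O(\lg|\mathcal F|)$ steps. Under the Factoring Assumption, neither this class nor its acyclic subclass is weakly learnable from transitions with restricted queries by any class of recognitive hypotheses.*

**Proof:** Under this assumption, polynomial size circuits of fan-in 2 and depth $O(\lg n)$ are not weakly PAC learnable with membership queries (Kharitonov 1993, Theorem 6). Apply Theorem 1, noting that $n\le|\mathcal F|$. □

The *Factoring Assumption* says that no efficient algorithm factors Blum integers, the products of two primes that are both 3 modulo 4.

**Corollary 3 (Constantly Many Steps)** *Consider the polynomial size domains with just one non-monotone law whose transitions take $O(1)$ steps. Under the Strong Factoring Assumption, neither this class nor its acyclic subclass is weakly learnable from transitions with restricted queries by any class of recognitive hypotheses.*

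**Proof:** Under this assumption, polynomial size circuits of unbounded fan-in and constant depth are not weakly PAC learnable with membership queries (Kharitonov 1993, Theorem 9). Apply Theorem 1 with $k=s$. □

The *Strong Factoring Assumption* says that, for some $\varepsilon>0$, factoring $\ell$-bit Blum integers stays hard in time $2^{\ell^\varepsilon}$.

## Discussion and Conclusions

The closest earlier work is the proof of Michael (2007). From it we keep the use of fluents for both a wire and its negation, the final state that is true everywhere except possibly at one answer fluent, the form of law 3, and the simulation of the oracles. Our predictors $g_0$ and $g_1$ are his randomized predictor with its coin fixed. Michael (2011) returns to the setting and reports both negative results and learnable special cases. We have consulted only the abstract of that paper, so our comparison is with the 2007 proof, the only one known to us.

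What changes is the central step, the erasure. The original domain has two further families of laws, by which either output fluent causes every wire fluent. They are triggered at a time that depends on the input, and they make fluents true that misreport the computation. The original paper asserts the outcome without a verification. A verification has four parts:

- No fluent misreports its wire before the feedback takes effect.
- The correct output fluent becomes true within $m$ steps.
- The feedback does not trigger the non-monotone law wrongly.
- The step bound also holds from states that encode no input, whether or not the feedback is ever triggered.

Our domain has no feedback, and the table replaces all four arguments. Its diagonal is the computation. Its lower triangle is both the erasure and the step bound. The cost is $2n+2sm+1$ fluents in place of $2s+1$, which is within the polynomial bound that the theorem asks for.

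The circuit ideas behind the table are old. Carrying each wire with its negation to get a monotone circuit is the double-rail device used by Goldschlager (1977), and arranging gates in levels is standard. Tiri and Verbauwhede (2004) reset double-rail AND/OR hardware by applying a constant at the inputs and letting it travel through the gates. Our wave of ones is the dual of their precharge wave. Keeping successive waves apart by equalizing path lengths is the principle of wave-pipelining (Burleson *et al.* 1998). One can also read the table as race logic (Madhavan, Sherwood, & Strukov 2014), since a fluent of level $j$ becomes true at time $j$ if its value is 1, and at time $j+1$ otherwise.

Our contribution is to use such a wave for the erasure in the learning reduction. Besides simplifying the argument, this shows that the hardness of domain learning does not depend on cyclic causal dependencies.
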